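# Imitating diffusion with the flux of a 1-d scalar conservation law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In flux identification one adjusts the nonlinearity of a scalar conservation law so that the entropy solution matches an observed profile. We let the flux depend on time, but not on $x$, and impose no bound on it. We ask whether it can then fit data generated by a parabolic equation $\partial_t v+\partial_x(b(v))=\partial_x(G(v,\partial_xv))$.

We assume that the states lie in a compact interval, that $b$ is Lipschitz, and that $G(v,p)$ is continuous and is odd and nondecreasing in $p$. We prove that the least-squares cost has infimum zero, for all $BV$ data and all final times, if and only if the dissipation $pG(v,p)$ is convex in $p$. In that case one sequence of fluxes serves for all data. Thus the heat, porous medium and curve shortening equations are limits of inviscid conservation laws, while the saturating diffusion $G=p/\sqrt{1+p^2}$ is not. The fluxes are zigzag functions of the state whose sign is reversed at high frequency. The obstruction comes from a functional that no flux can increase.

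**Keywords:** Flux identification; 1-d scalar conservation laws; Approximate controllability; Nonlinear diffusion; Viscosity solutions.

## 1 Introduction

When the flux of a conservation law is fitted to measurements, a small residual is usually taken as evidence for the model. It is therefore useful to know which other mechanisms the flux is able to imitate. We study this question for

$$
\begin{cases}\partial_tu+\partial_x(f(t,u))=0,&\text{in }\mathbb R\times(0,T),\\ u(x,0)=u^0(x),&x\in\mathbb R,\end{cases}\tag{1.1}
$$

where $u^0$ has finite total variation and takes values in a compact interval $I$ with nonempty interior.

The set $\mathcal U_{ad}$ of admissible fluxes consists of the functions $f:[0,T]\times I\to\mathbb R$ that are piecewise constant in $t$, with finitely many pieces, and Lipschitz in $u$. We do not restrict the number of pieces or the Lipschitz constant. The entropy solution $u_f$ is obtained by applying Kruzhkov's theorem [19] on each piece. For a target $u^d$ we set

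$$
J(f)=\frac12\int_{\mathbb R}|u_f(x,T)-u^d(x)|^2\,dx.\tag{1.2}
$$

For autonomous fluxes this identification problem was studied by James and Sepúlveda [14] and by Castro and Zuazua [5]. Two observations in [5] motivate our question. The first is that the optimized fluxes become steeper as the stability constraint of the numerical scheme is relaxed, which suggests removing the bound altogether. The second is the sensitivity formula $\delta u=-t\,\partial_x(\delta f(u))$, in which the history of the solution does not appear. Indeed, a classical solution of (1.1) satisfies

$$
u(x,t)=u^0\Big(x-\int_0^t\partial_uf(t',u(x,t))\,dt'\Big),
$$

so it only sees the time integral of the flux. A perturbation with zero time average can affect the final profile only through shocks. We want to know what such perturbations can achieve.

We take as target the profile $u^d=v(\cdot,T)$, where

$$
\partial_tv+\partial_x(b(v))=\partial_x(G(v,\partial_xv)),\qquad v(\cdot,0)=u^0,\tag{1.3}
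$$

under the following hypothesis:

**(H)** The function $b$ is Lipschitz on $I$. The function $G=G(k,p)$ is continuous on $I\times\mathbb R$, and it is odd and nondecreasing in $p$.

Oddness means that the diffusion does not distinguish left from right. The quantity $pG(k,p)$ is the rate at which (1.3) dissipates $v^2/2$ at a point where $v=k$ and $\partial_xv=p$.

Our main result is that, under (H), $\inf J=0$ for all $u^0$ and $T$ exactly when this dissipation is convex in $p$. If it is convex, one sequence of fluxes with time average $b$ reproduces (1.3) for all data at once. If it is not, there is a smooth datum for which $\inf J>0$ for all small $T$, even though the flux may be tailored to that datum.

To our knowledge this question has not been considered before. Attainable profiles have been studied for a given flux, with boundary, source or initial controls [3], [4], [9]. Fluxes of the form $\dot z(t)f(u)$ are the subject of the pathwise theory [21]. There $f$ is fixed and smooth, and the effect of $z$ disappears when $z\to0$ uniformly. The closest works are those of Gassiat and Gess [11] and of Hoel, Karlsen, Risebro and Storrøsten [13]. They describe, for a fixed convex nonlinearity, how shocks appear and disappear when the sign of the flux is reversed. Oscillations in $(x,t)$ are treated by Seeger [22], with first order limit equations. Kohn and Serfaty [16] obtain general parabolic equations from deterministic games, but the steps of those games are not flows of (1.1).

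We borrow several tools. The construction uses Dafermos' polygonal fluxes [8] and Evans' perturbed test functions [10]. The obstruction uses Korevaar's concavity function [17], see also [12]. Convexity of an operator with respect to the inverse of the Hessian is known from the work of Alvarez, Lasry and Lions [2] on convex solutions. A condition of that type turns out to be the exact criterion for attainability.

Section 2 contains the precise statement. Sufficiency is proved in section 3 and necessity in section 4. In section 5 we explain why limits with a generator lead to second order equations, and why the fluxes must be time dependent and steep. Section 6 lists what remains open, and two technical lemmas are proved in the Appendix.

## 2 Attainable diffusions

We work with primitives. Let $\mathcal L$ be the set of Lipschitz functions on $\mathbb R$ whose derivative lies in $I$ almost everywhere. Given $U^0\in\mathcal L$, let $U_f$ and $V$ be the viscosity solutions with datum $U^0$ of

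$$
\partial_tU+f(t,\partial_xU)=0,\tag{2.1}
$$

$$
\partial_tV=F(\partial_xV,\partial_x^2V),\qquad F(k,p)=-b(k)+G(k,p).\tag{2.2}
$$

Equation (2.1) is solved successively on the time intervals where $f$ is autonomous. Functions of $k\in I$ are extended to $\mathbb R$ by their values at the endpoints. Any other continuous extension gives the same solution, because a test function touching a function of $\mathcal L$ has slope in $I$.

We use the following known facts.

**(V1)** Let $F$ be continuous on $\mathbb R^2$ and nondecreasing in $p$. Consider continuous functions on $\mathbb R\times[0,T]$ that are Lipschitz in $x$, uniformly in $t$. In this class (2.2) has a solution for each Lipschitz datum, and a subsolution lies below a supersolution if it does so at $t=0$. Solutions are stable under locally uniform convergence of both the solutions and $F$. See [6] and [12, Theorem 2.1].

**(V2)** On a closed space-time rectangle, a continuous subsolution of (2.1) minus a continuous supersolution attains its maximum on the bottom or on the lateral sides. This is the comparison principle of [7], applied on each time interval.

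**(V3)** If $U^0$ is a primitive of $u^0$, then $u_f=\partial_xU_f$ [15]. For a smooth autonomous flux, $U_f$ is the locally uniform limit of the vanishing viscosity approximations [7].

Comparison with translates shows that $U_f(\cdot,t)$ and $V(\cdot,t)$ belong to $\mathcal L$. By the solution of (1.3) we mean $v=\partial_xV$. When (1.3) has a smooth solution with values in $I$, the two coincide by uniqueness.

Comparison also gives

$$
\|U_f-U_g\|_{L^\infty}\le\int_0^T\|f(t,\cdot)-g(t,\cdot)\|_{L^\infty}\,dt,\qquad|\partial_tU_f|\le\|f\|_{L^\infty},\tag{2.3}
$$

and, with $\Lambda=\max_{k\in I}|k|$ and any $\varepsilon>0$,

$$
|V(x,t)-V(x,t')|\le\Lambda\varepsilon+C_\varepsilon|t-t'|,\qquad C_\varepsilon=\max_{k\in I,\ |p|\le\Lambda/\varepsilon}|F(k,p)|.\tag{2.4}
$$

For (2.4) one uses the barriers $V(x_0,t')\pm\big(\Lambda\sqrt{\varepsilon^2+(x-x_0)^2}+C_\varepsilon(t-t')\big)$ for $t\ge t'$.

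**Theorem 2.1** *Assume (H). The following properties are equivalent.*

*(a) For every $k\in I$, the function $p\mapsto pG(k,p)$ is convex on $\mathbb R$.*

*(b) For every $T>0$ there are fluxes $f_n\in\mathcal U_{ad}$, with $\frac1T\int_0^Tf_n(t,\cdot)\,dt=b$, such that*

$$
\varepsilon_n:=\sup_{U^0\in\mathcal L}\|U_{f_n}-V\|_{L^\infty(\mathbb R\times[0,T])}\longrightarrow0.
$$

*(c) For every $T>0$ and every $u^0:\mathbb R\to I$ of finite total variation, the target $u^d=v(\cdot,T)$ satisfies $\inf_{\mathcal U_{ad}}J=0$.*

*The fluxes in (b) satisfy, for every such $u^0$,*

$$
\sup_{0\le t\le T}\|u_{f_n}(\cdot,t)-v(\cdot,t)\|^2_{L^2(\mathbb R)}\le2\varepsilon_n\,TV(u^0).\tag{2.5}
$$

*If (a) fails, there are a smooth datum $u^0$, constant outside a bounded interval, and $c,T_0>0$ such that the target $v(\cdot,T)$ satisfies*

$$
\inf_{\mathcal U_{ad}}J\ge cT^2,\qquad0<T\le T_0.\tag{2.6}
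$$

**Remark 2.1** Condition (a) holds for $G=A(k)p$ with $A\ge0$ continuous. This covers the heat equation, the porous medium equation and strongly degenerate diffusions. It holds for $G=|p|^{\mu-1}p$ with $\mu>0$. It also holds for $G=\arctan p$, the curve shortening flow of the graph of $v$, since $(p\arctan p)''=2(1+p^2)^{-2}$.

**Remark 2.2** For $G=\nu p+p/\sqrt{1+p^2}$ with $\nu\ge0$ we have

$$
(pG)''=2\nu+(2-p^2)(1+p^2)^{-5/2},
$$

which is minimal at $p^2=4$. Hence (a) holds exactly when $\nu\ge5^{-5/2}$. So the saturating diffusion of Kurganov and Rosenau [20], which is the case $\nu=0$, is not attainable. Smoothness and uniform parabolicity do not suffice for attainability either.

We shall need two lemmas, which are proved in the Appendix. In both, $F$ is as in (2.2) and (H) holds. Let $\mathcal D$ be the set of functions in $\mathcal L$ of the form $kx+c+\varphi(x)$, with $k$ interior to $I$ and $\varphi\in C_c^\infty(\mathbb R)$.

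**Lemma 2.1** *Suppose that each $S_n$ assigns to every $U^0\in\mathcal L$ a continuous function on $\mathbb R\times[0,T]$, with initial value $U^0$ and time slices in $\mathcal L$. Assume that:*

1. *the $S_n$ commute with translations in $x$ and with the addition of constants;*
2. *the functions $S_nU^0$ have a common modulus of continuity in $t$;*
3. *every locally uniform limit of a sequence $S_{n_j}U^0_j$, with $n_j\to\infty$, solves (2.2).*

*Then $\sup_{U^0\in\mathcal L}\|S_nU^0-V\|_{L^\infty(\mathbb R\times[0,T])}\to0$.*

**Lemma 2.2** *If $U^0\in\mathcal D$, then $V(\cdot,t)=U^0+tF(\partial_xU^0,\partial_x^2U^0)+o(t)$ as $t\to0$, uniformly in $x$.*

## 3 Oscillating fluxes

Let $Z:\mathbb R\to[-1,1]$ be the function that equals $(-1)^j$ at each integer $j$ and is affine between consecutive integers. Fix $s>0$ and nonnegative Lipschitz functions $a_1,\dots,a_M$ on $I$. For $\eta>0$ put $\tau=\eta^2/(2s)$ and define

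$$
f_\eta(t,k)=b(k)-(-1)^i\,a_{m(i)}(k)\,Z(k/\eta),\qquad i\tau\le t<(i+1)\tau,\quad i=0,1,\dots\tag{3.1}
$$

Here $m(i)$ runs periodically through $1,1,2,2,\dots,M,M$. Each amplitude is thus used twice in succession, with opposite signs. We use (3.1) for all real $k$.

**Theorem 3.1** *Let $b$ be Lipschitz and let $V$ solve (2.2) with $G$ replaced by*

$$
G_*(k,p)=\frac{\operatorname{sign}p}{M}\sum_{m=1}^M\Big(a_m(k)-\frac s{|p|}\Big)_+,\qquad G_*(k,0)=0.\tag{3.2}
$$

*Then $\sup_{U^0\in\mathcal L}\|U_{f_\eta}-V\|_{L^\infty(\mathbb R\times[0,T])}\to0$ as $\eta\to0$.*

Note that $G_*$ satisfies (H).

**Remark 3.1** The mechanism can be seen with $b=0$ and a single constant amplitude $a$. Take an increasing staircase with mean slope $X$, whose values are the odd multiples of $\eta$. Each jump splits into two fronts of speeds $\pm2a/\eta$. These meet their neighbours at time $\eta^2/(2aX)$.

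If the flux is reversed before then, the motion is undone. Otherwise the fronts merge into stationary shocks, through which mass flows downhill at rate $a$ until the reversal. The mean flow is $(a-s/X)_+$.

We first write this solution down exactly, then use it as a test function, and finally superpose the laws (3.2).

### 3.1 An exact solution with shocks

**Lemma 3.1** *Let $a_1,\dots,a_M\ge0$ be constants and let $Q$ be a quadratic polynomial with $Q''=X\ne0$. Put*

$$
\lambda=\frac{\operatorname{sign}X}{M}\sum_{m=1}^M\Big(a_m-\frac s{|X|}\Big)_+.
$$

*There is a continuous function $W_\eta$ on $\mathbb R\times[0,\infty)$ that is a viscosity solution of*

$$
\partial_tW=(-1)^ia_{m(i)}Z(\partial_xW/\eta),\qquad i\tau<t<(i+1)\tau,
$$

*for every $i$. Moreover, $W_\eta-Q$ is $\eta$-Lipschitz in $x$, and $|W_\eta-Q-\lambda t|\le C\eta^2$ with $C$ independent of $\eta$.*

**Proof.** We assume $X>0$ until the last step.

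*Step 1. Two polygons.* Let $q_j$ be the tangent line to $Q$ with slope $j\eta$, so that

$$
q_j(x)=Q(x)-\frac{(Q'(x)-j\eta)^2}{2X}.
$$

Put $\sigma=\eta^2/(2X)$ and

$$
P_e=\max_{j\text{ even}}q_j,\qquad P_o=\max_{j\text{ odd}}q_j,\qquad Y[z]=\max\{P_e+z,\ P_o-z\},\quad z\in\mathbb R.
$$

At a point $x$, these maxima are attained only by indices with

$$
|j\eta-Q'(x)|\le\eta.\tag{3.3}
$$

Hence $Y[z]-Q$ is $\eta$-Lipschitz, and both $P_e$ and $P_o$ lie between $Q-\sigma$ and $Q$. In particular $|P_e-P_o|\le\sigma$, so

$$
Y[\sigma/2+h]=Y[\sigma/2]+h,\qquad Y[-\sigma/2-h]=Y[-\sigma/2]+h,\qquad h\ge0.\tag{3.4}
$$

*Step 2. One time interval.* We claim that, if $a\ge0$ and $z_0\ge-\sigma/2$, then $Y[z_0+at]$ solves $\partial_tW=aZ(\partial_xW/\eta)$ for $t>0$. The case $a=0$ is trivial, so let $a>0$.

The function in question is the locally finite maximum of the affine solutions

$$
y_j(x,t)=q_j(x)+(-1)^j(z_0+at),
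$$

and so it is a subsolution.

Let $\phi$ touch it from below at $(x,t)$, with $t>0$. Then $(\partial_x\phi,\partial_t\phi)$ is a convex combination of the vectors $(j\eta,aZ(j))$, taken over the indices $j$ that attain the maximum at $(x,t)$. By (3.3), any two of these indices differ by at most $2$. For even $j$,

$$
2y_j-y_{j-1}-y_{j+1}=2\sigma+4(z_0+at)>0,
$$

so two distinct odd indices cannot both attain the maximum. All the maximizing indices therefore lie in $[j-1,j+1]$ for some odd $j$. The function $Z$ is convex on this interval, and Jensen's inequality gives $\partial_t\phi\ge aZ(\partial_x\phi/\eta)$. This proves the claim.

Exchanging the two parities, we find that $Y[z_0-at]$ solves $\partial_tW=-aZ(\partial_xW/\eta)$ whenever $z_0\le\sigma/2$.

*Step 3. Iteration.* Start from $Y[-\sigma/2]$ and apply the Hamiltonian $aZ$ for a time $\tau$. By (3.4) the result is

$$
Y[z_1]+(a\tau-\sigma)_+,\qquad z_1=\min\{a\tau-\sigma/2,\ \sigma/2\}.
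$$

Now apply $-aZ$ for a time $\tau$. Since $z_1-a\tau=-\sigma/2-(a\tau-\sigma)_+$ and $\sigma/\tau=s/X$, we arrive at

$$
Y[-\sigma/2]+2\tau\,(a-s/X)_+.
$$

The initial polygon is thus recovered up to a constant, whatever the value of $a$.

We define $W_\eta$ by repeating this operation with $a=a_1,\dots,a_M$ periodically. At the multiples of $2M\tau$ we have $W_\eta=Y[-\sigma/2]+\lambda t$. At all times $|\partial_tW_\eta|\le\max_ma_m$. Since $\sigma$ and $\tau$ are of order $\eta^2$, the required estimate follows.

*Step 4. The case $X<0$.* Perform the construction for $-Q$, starting from $Y[\sigma/2]$ and applying $-aZ$ before $aZ$. Since $Z$ is even, the negative of the resulting function has all the stated properties. ∎

The parameter $z$ in this proof follows the time integral of the signed amplitude and is stopped at $\pm\sigma/2$. This is the stop operator of hysteresis theory [18]. A reflected signal also governs the curvature bounds in [11].

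### 3.2 The limit equation

**Proof (of Theorem 3.1).** Put $F_*=-b+G_*$. The fluxes $f_\eta$ are uniformly bounded, so (2.3) provides a common modulus of continuity in time. By Lemma 2.1, it suffices to prove that $U$ solves $\partial_tU=F_*(\partial_xU,\partial_x^2U)$ whenever $U_\eta\to U$ locally uniformly along a sequence $\eta\to0$. Here $U_\eta$ solves (2.1) with flux $f_\eta$ and some datum in $\mathcal L$.

Let $\phi$ be smooth and let $U-\phi$ have a local maximum at $(x_0,t_0)$, with $0<t_0<T$. Put $k=\partial_x\phi(x_0,t_0)$. Suppose, for a contradiction, that $\partial_t\phi>F_*(k,\partial_x^2\phi)$ at that point. By continuity we can choose

$$
X>\partial_x^2\phi(x_0,t_0),\quad X\ne0,\qquad c<\partial_t\phi(x_0,t_0),
$$

such that $\theta:=c-F_*(k,X)>0$. Define

$$
Q(x)=U(x_0,t_0)+k(x-x_0)+\tfrac X2(x-x_0)^2,\qquad\psi(x,t)=Q(x)+c(t-t_0).
$$

By Taylor's formula, for small $\delta>0$,

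$$
U<\psi\quad\text{on }\mathcal R\setminus\{(x_0,t_0)\},\qquad\mathcal R=[x_0-\delta,x_0+\delta]\times[t_0-\delta,t_0].\tag{3.5}
$$

We decrease $\delta$ so that, in addition,

$$
|b(k')-b(k)|+\max_m|a_m(k')-a_m(k)|\le\theta\qquad\text{if }|k'-k|\le2|X|\delta.\tag{3.6}
$$

Let $W_\eta$ be given by Lemma 3.1 for this $Q$ and the constants $a_m(k)$. Then $\lambda=G_*(k,X)$ and $c-\lambda=\theta-b(k)$. The function

$$
\psi_\eta=W_\eta+(c-\lambda)t-ct_0
$$

converges uniformly to $\psi$. On each time interval it solves

$$
\partial_t\psi_\eta=\theta-b(k)+(-1)^ia_{m(i)}(k)\,Z(\partial_x\psi_\eta/\eta).
$$

Let $\eta\le|X|\delta$. Since $\psi_\eta-Q$ is $\eta$-Lipschitz in $x$, a test function touching $\psi_\eta$ inside $\mathcal R$ has a slope $k'$ with $|k'-k|\le2|X|\delta$. By (3.6), the right hand side above, evaluated at this slope, is at least $-f_\eta(t,k')$. So $\psi_\eta$ is a supersolution of (2.1) in $\mathcal R$.

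By (V2), $(U_\eta-\psi_\eta)(x_0,t_0)$ does not exceed the maximum of $U_\eta-\psi_\eta$ over the bottom and the lateral sides of $\mathcal R$. As $\eta\to0$, the first quantity tends to $0$, while the second tends to a negative number by (3.5). This contradiction shows that $U$ is a subsolution.

Lemma 3.1 provides exact solutions for both signs of $X$. The same argument with the inequalities reversed therefore shows that $U$ is a supersolution. ∎

### 3.3 Diffusions with convex dissipation

For $r>0$ we write

$$
\Gamma(k,r)=G(k,1/r).
$$

A function $D$ is convex on $(0,\infty)$ if and only if $r\mapsto rD(1/r)$ is. Under (H), the function $pG(k,p)$ is continuous, even, and nondecreasing for $p\ge0$. Consequently,

$$
p\mapsto pG(k,p)\text{ is convex on }\mathbb R\iff\Gamma(k,\cdot)\text{ is convex on }(0,\infty).\tag{3.7}
$$

**Lemma 3.2** *Assume (H) and (a). For every $K>0$, the function $G$ is a uniform limit on $I\times[-K,K]$ of functions of the form (3.2).*

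**Proof.** By oddness it suffices to approximate $\Gamma$ for $r\ge1/K$. The function $\Gamma$ is nonnegative, convex and nonincreasing in $r$. It tends to $0$ as $r\to\infty$, uniformly in $k$. By convexity, its subgradients at points $r\ge1/K$ lie in $[-s,0]$, where

$$
s=1+2K\max_{k\in I}G(k,2K).
$$

For $0\le\theta\le1$ define

$$
R(k,\theta)=\inf_{r\ge1/K}\big(\Gamma(k,r)+\theta sr\big).
$$

This function is concave and nondecreasing in $\theta$, and $R(k,0)=0$. It is continuous in $k$, because $G$ is uniformly continuous on $I\times[0,K]$. For $r\ge1/K$ we have

$$
\Gamma(k,r)=\max_{0\le\theta\le1}\big(R(k,\theta)-\theta sr\big),\tag{3.8}
$$

the maximum being attained when $-\theta s$ is a subgradient at $r$.

Put $a_m(k)=M\big(R(k,\frac mM)-R(k,\frac{m-1}M)\big)$. These functions are continuous and satisfy $a_1\ge\dots\ge a_M\ge0$. Hence

$$
\Gamma_M(k,r):=\max_{0\le m\le M}\Big(R\big(k,\tfrac mM\big)-\frac{m\,sr}M\Big)=\frac1M\sum_{m=1}^M\big(a_m(k)-sr\big)_+.
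$$

Rounding the optimal $\theta$ in (3.8) up to a multiple of $1/M$ gives $\Gamma_M\ge\Gamma-sr/M$. Also $0\le\Gamma_M\le\Gamma$. Therefore

$$
0\le\Gamma-\Gamma_M\le\min\{\Gamma,\ sr/M\},
$$

and the right hand side tends to $0$ uniformly on $I\times[1/K,\infty)$ as $M\to\infty$. Finally, we replace the $a_m$ by uniformly close nonnegative Lipschitz functions. ∎

**Proof (of (a) ⇒ (b) ⇒ (c) in Theorem 2.1).** Assume (a). By Lemma 3.2 there are $G_n$ of the form (3.2) with $|G_n-G|\le1/n$ on $I\times[-n,n]$. Let $V_n$ be the corresponding solutions of (2.2). By (2.4) they have a common modulus of continuity in time. The stability in (V1) and Lemma 2.1 then give

$$
\sup_{U^0\in\mathcal L}\|V_n-V\|_{L^\infty}\to0.
$$

For each $n$, Theorem 3.1 provides a flux $f_n$ of the form (3.1) with $\sup_{U^0}\|U_{f_n}-V_n\|_{L^\infty}\le1/n$. We may choose $\eta$ so that $T$ is a multiple of $2\tau$, and then the time average of $f_n$ is $b$. This proves (b).

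Now assume (b), and fix $u^0$ and $t$. We have $TV(u_{f_n}(\cdot,t))\le TV(u^0)$, and $u_{f_n}(\cdot,t)\to v(\cdot,t)$ in distributions. Hence $TV(v(\cdot,t))\le TV(u^0)$.

Let $E=(U_{f_n}-V)(\cdot,t)$ and $e=E'$. The function $e$ has finite variation, so it has limits at $\pm\infty$. These limits vanish because $E$ is bounded. Integrating by parts,

$$
\int_{\mathbb R}e^2\,dx=-\int_{\mathbb R}E\,de\le\varepsilon_n\,TV(e)\le2\varepsilon_n\,TV(u^0).
$$

This is (2.5), and (c) follows. ∎

## 4 An obstruction common to all fluxes

Consider the largest excess of the mass in an interval over the mass in the next interval of the same length:

$$
\mathcal K(u)=\sup_{x\in\mathbb R,\ \ell>0}\Big(\int_{x-\ell}^xu-\int_x^{x+\ell}u\Big)\in[0,\infty].
$$

If $U$ is a primitive of $u$, then $\mathcal K(u)$ is the supremum over $\mathbb R^2$ of the concavity function

$$
C[U](y,z)=2U\Big(\frac{y+z}2\Big)-U(y)-U(z).
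$$

The next lemma is a version of the concavity maximum principle of [17] and [12]. For our purposes, the point is that it requires nothing of the flux.

**Lemma 4.1** *For every $f\in\mathcal U_{ad}$ and $t\in[0,T]$, we have $\mathcal K(u_f(\cdot,t))\le\mathcal K(u^0)$.*

**Proof.** It suffices to treat one autonomous flux. An upper bound on $C[U]$ is preserved under pointwise convergence of $U$. By (2.3) and (V3), we may therefore assume that $f$ is smooth with $|f'|\le L$, and that $U$ solves

$$
\partial_tU+f(\partial_xU)=\varepsilon\,\partial_x^2U.
$$

The function $w(y,z,t)=C[U(\cdot,t)](y,z)$ is continuous, smooth for $t>0$, and has at most linear growth. Writing $u=\partial_xU$ and $x=(y+z)/2$, we have

$$
\partial_yw=u(x,t)-u(y,t),\qquad\partial_zw=u(x,t)-u(z,t).
$$

The equation for $U$ then gives

$$
\partial_tw\le L\big(|\partial_yw|+|\partial_zw|\big)+\varepsilon(\partial_y+\partial_z)^2w.\tag{4.1}
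$$

If $\mu>2L+4\varepsilon$, the function $h=e^{\mu t}(1+y^2+z^2)$ satisfies the strict reverse of (4.1). For $\delta>0$, the maximum of $w-\delta h$ over $\mathbb R^2\times[0,T]$ is attained, and it cannot be attained at a positive time. Letting $\delta\to0$, we obtain $w\le\sup w(\cdot,\cdot,0)$. ∎

We now build a datum for which the supremum is attained at three points with prescribed positive curvatures.

**Lemma 4.2** *Let $r_1,r_2,\kappa>0$ and $r_0=(r_1+r_2)/2$. There are $\ell>0$ and $\varphi\in C_c^\infty(\mathbb R)$, with $|\varphi'|\le\kappa$, such that $C[\varphi]$ attains its maximum over $\mathbb R^2$ at $(-\ell,\ell)$, and*

$$
\varphi'(-\ell)=\varphi'(0)=\varphi'(\ell)=0,\qquad\varphi''(-\ell)=\frac1{r_1},\quad\varphi''(0)=\frac1{r_0},\quad\varphi''(\ell)=\frac1{r_2}.
$$

**Proof.** Let $g$ be smooth and nondecreasing on $[0,\infty)$, with $g(y)=y$ on $[0,1/2]$ and $g=1$ on $[2,\infty)$. Put

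$$
\omega_i(x)=g\Big(\frac{x^2}{2r_i}\Big)-1,\qquad i=1,2.
$$

Choose $\chi\in C_c^\infty(\mathbb R)$ with

$$
0\le\chi(x)\le\min\Big\{\frac12,\ \frac14+\frac{x^2}{2r_0}\Big\},
$$

and with equality on the right near $x=0$. Define

$$
\varphi(x)=\omega_1(x+\ell)+\chi(x)+\omega_2(x-\ell),
$$

where $\ell$ is so large that the three supports are disjoint. Then $-1\le\varphi\le\chi\le1/2$ and $C[\varphi](-\ell,\ell)=5/2$.

If $\varphi(y)\ge-1/2$ or $\varphi(z)\ge-1/2$, then $C[\varphi](y,z)\le1+\frac12+1=\frac52$.

Otherwise $y$ and $z$ lie in the set $\{\varphi<-1/2\}$. It consists of two intervals, centred at $-\ell$ and $\ell$, on which $\varphi$ is quadratic. If $y$ and $z$ are in the same interval, so is their midpoint, and $C[\varphi](y,z)\le2$.

In the remaining case we may write $y=-\ell+y'$ and $z=\ell+z'$. The Cauchy–Schwarz inequality gives

$$
C[\varphi](y,z)\le\frac52+\frac12\Big(\frac{(y'+z')^2}{r_1+r_2}-\frac{y'^2}{r_1}-\frac{z'^2}{r_2}\Big)\le\frac52.
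$$

Finally, replace $\varphi$ by $\varepsilon^2\varphi(\cdot/\varepsilon)$ and $\ell$ by $\varepsilon\ell$. For small $\varepsilon$ this ensures $|\varphi'|\le\kappa$, and it preserves the other properties. ∎

**Proof (of (2.6) and of (c) ⇒ (a) in Theorem 2.1).** Suppose that (a) fails. Pointwise limits of convex functions are convex, so it fails at some $k$ interior to $I$. By (3.7), the continuous function $\Gamma(k,\cdot)$ is not midpoint convex. Thus there are $r_1,r_2>0$ such that, with $r_0=(r_1+r_2)/2$,

$$
\gamma:=2\Gamma(k,r_0)-\Gamma(k,r_1)-\Gamma(k,r_2)>0.
$$

Take $\varphi$ and $\ell$ from Lemma 4.2, with $\kappa$ the distance from $k$ to $\partial I$. Let $U^0=kx+\varphi$ and $u^0=k+\varphi'$. Then $\mathcal K(u^0)=C[U^0](-\ell,\ell)$.

We apply Lemma 2.2 at the points $-\ell$, $0$ and $\ell$. The terms $b(k)$ cancel, and we obtain

$$
\int_{-\ell}^0v(x,T)\,dx-\int_0^\ell v(x,T)\,dx=\mathcal K(u^0)+\gamma T+o(T).
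$$

By Lemma 4.1, the same expression for $u_f$ is at most $\mathcal K(u^0)$, for every $f\in\mathcal U_{ad}$. So there is $T_0>0$, independent of $f$, such that

$$
\int_{-\ell}^\ell|u_f(x,T)-v(x,T)|\,dx\ge\frac{\gamma T}2,\qquad0<T\le T_0.
$$

By the Cauchy–Schwarz inequality, $J(f)\ge\gamma^2T^2/(16\ell)$. This is (2.6), and it contradicts (c). The proof of Theorem 2.1 is complete. ∎

## 5 Other limits and the size of the fluxes

So far the target equation was assumed to have the form (1.3). We now start from an arbitrary sequence of fluxes and assume no symmetry. The first part of the argument follows the axiomatic method of [1].

**Theorem 5.1** *Let $f_n\in\mathcal U_{ad}$. Assume that, for every $U^0\in\mathcal D$, the functions $U_{f_n}$ converge locally uniformly on $\mathbb R\times[0,T]$, and that the limit has a right time derivative $\mathcal AU^0(x)$ at each point $(x,0)$. Then there is a function $F(k,p)$, defined for $k$ interior to $I$ and $p\ne0$, such that*

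$$
\mathcal AU^0(x)=F\big(\partial_xU^0(x),\partial_x^2U^0(x)\big)
$$

*whenever the right hand side is defined. Moreover, $F$ is nondecreasing in $p$, and $pF(k,p)$ is convex on each of the half-lines $p>0$ and $p<0$.*

In particular, a nonlocal generator such as a fractional Laplacian cannot arise in this way.

**Proof.** Let $U^0,\tilde U^0\in\mathcal D$ have the same slope at $0$, with $\partial_x^2U^0(0)<\partial_x^2\tilde U^0(0)$. Let $d(x,t)$ be the difference of the two limit functions. Then $d(\cdot,0)$ has a strict local maximum at $0$.

By continuity, $d\le d(0,0)$ on the bottom and the lateral sides of some rectangle $[-\delta,\delta]\times[0,t_1]$. Property (V2) passes to the limit and gives $d(0,t)\le d(0,0)$ for $t\le t_1$. Hence $\mathcal AU^0(0)\le\mathcal A\tilde U^0(0)$.

Fix $k$ interior to $I$. Let $F^-(p)$ and $F^+(p)$ be the infimum and the supremum of $\mathcal AU^0(x)$ over the pairs $(U^0,x)$ with $\partial_xU^0(x)=k$ and $\partial_x^2U^0(x)=p$. Such pairs exist for every $p$. By translation invariance and the previous paragraph,

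$$
F^+(p)\le F^-(p')\qquad\text{if }p<p'.\tag{5.1}
$$

So $F^\pm$ are finite and nondecreasing, and they have the same one-sided limits.

Apply Lemma 4.1 to the datum $kx+\varphi$ of Lemma 4.2, pass to the limit, and differentiate at $t=0$. This gives

$$
2F^-\Big(\frac2{r_1+r_2}\Big)\le F^+\Big(\frac1{r_1}\Big)+F^+\Big(\frac1{r_2}\Big),\qquad r_1,r_2>0.\tag{5.2}
$$

Put $\beta(r)=F^-(1/r)$, which is nonincreasing. Taking $r_1=r-3h$ and $r_2=r+h$ in (5.2) and letting $h\downarrow0$, we find $2\beta(r^-)\le\beta(r^-)+\beta(r^+)$. Thus $\beta$ is continuous.

By (5.1), $F^+=F^-$ for $p>0$. By (5.2), $\beta$ is convex, and so is $pF^-(p)=p\beta(1/p)$.

For $p<0$ we apply the same argument to $-U_{f_n}$, which solves (2.1) with the flux $-f_n(t,-\,\cdot\,)$ on the interval $-I$. ∎

The fluxes of section 3 leave the admissible class of [5] in two ways: they depend on time, and their Lipschitz constants are unbounded. Neither feature can be dropped.

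**Proposition 5.1**

1. *Assume (H). If the convergence in (b) holds for a sequence of autonomous fluxes, then $G=0$.*
2. *Let $T>0$ and let $v$ solve $\partial_tv=\partial_x^2v$, with a nonzero datum $u^0\in C_c^\infty(\mathbb R)$ taking values in $I$. There is $c>0$ such that every $f\in\mathcal U_{ad}$ that is $L$-Lipschitz in $u$ satisfies*

$$
\sup_{0\le t\le T}\|u_f(\cdot,t)-v(\cdot,t)\|_{L^2(\mathbb R)}\ge\frac c{1+L}.
$$

**Proof.** 1. For an autonomous flux, (2.1) is invariant under the rescaling $U\mapsto\rho\,U(x/\rho,t/\rho)$, with $\rho\ge1$. The solution operator of (2.2) inherits this invariance. Lemma 2.2 then gives $G(k,p)=G(k,p/\rho)$ for $k$ interior to $I$. Letting $\rho\to\infty$ and using continuity, we obtain $G=0$.

2. Use $v$ as a test function in (1.1). Subtract the identity

$$
\int_{\mathbb R}v(x,T)^2\,dx-\int_{\mathbb R}(u^0)^2\,dx=\int_0^T\!\!\int_{\mathbb R}\big(v\,\partial_tv-|\partial_xv|^2\big)\,dx\,dt,
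$$

and note that $\int_{\mathbb R}f(t,v)\,\partial_xv\,dx=0$. With $e=u_f-v$, the result is

$$
\int_0^T\!\!\int_{\mathbb R}|\partial_xv|^2=\int_{\mathbb R}(ev)(x,T)\,dx-\int_0^T\!\!\int_{\mathbb R}\Big(e\,\partial_tv+\big(f(t,u_f)-f(t,v)\big)\partial_xv\Big).
$$

The left hand side is positive and independent of $f$. The right hand side is at most $C(1+L)\sup_t\|e(\cdot,t)\|_{L^2}$, where $C$ depends only on $u^0$ and $T$. ∎

## 6 Conclusions

Among the equations (1.3) that satisfy (H), a time dependent flux reproduces exactly those whose dissipation is convex in the gradient. Each zigzag contributes a dissipation of the form $(a|p|-s)_+$, and these functions generate all the convex ones. The functional $\mathcal K$ shows that no other choice of fluxes does better.

This has a consequence for identification. If the flux may vary in time and no bound is imposed on it, a small residual cannot distinguish an inviscid law from a viscous one. This remains true when the whole evolution is observed for any finite number of initial data.

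We have not settled two points. The first concerns diffusions that are not odd in $p$. Theorem 5.1 shows that convexity on each half-line remains necessary for a sequence of fluxes serving all data, but we do not know whether it is sufficient. The second concerns rates. Our convergence proof uses compactness, and we do not know whether the order $1/L$ in Proposition 5.1 can be achieved.

## 7 Appendix

**Proof (of Lemma 2.1).** Suppose that the conclusion fails. Then there are $\varepsilon>0$, indices $n_j\to\infty$, data $U_j^0\in\mathcal L$ and points $(x_j,t_j)$ such that

$$
|S_{n_j}U_j^0-V_j|(x_j,t_j)\ge\varepsilon,\tag{7.1}
$$

where $V_j$ solves (2.2) with datum $U_j^0$. After translating and adding constants, we may assume that $x_j=0$ and $U_j^0(0)=0$.

The sequences $S_{n_j}U_j^0$ and $V_j$ are equicontinuous, the first by hypothesis and the second by (2.4). Along a subsequence both converge locally uniformly on $\mathbb R\times[0,T]$. The two limits solve (2.2), have time slices in $\mathcal L$, and have the same datum. By (V1) they coincide, which contradicts (7.1). ∎

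**Proof (of Lemma 2.2).** The function $h=F(\partial_xU^0,\partial_x^2U^0)$ is continuous, and it is constant outside a bounded interval. Given $\delta>0$, choose a smooth $h_\delta$, also constant outside a bounded interval, with $|h-h_\delta|\le\delta$. Put

$$
V^\pm=U^0+t\,(h_\delta\pm2\delta).
$$

Since $F$ is uniformly continuous on bounded sets, there is $t_\delta>0$ such that

$$
|F(\partial_xV^\pm,\partial_x^2V^\pm)-h|\le\delta\qquad\text{for }0\le t\le t_\delta.
$$

So $V^+$ is a supersolution and $V^-$ is a subsolution on that time interval. By (V1), $|V-U^0-th|\le3\delta t$ there. Since $\delta$ is arbitrary, the lemma follows. ∎
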